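# Learning One Response Function per Control: A Reduction to Asymmetric Regression and a Converse for Exact Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy-saving controller for a cellular network can be built by learning, for each of $K$ configurations, a separate function from traffic to cost. We study the regret of this task over $T\ge K$ stages with i.i.d. states, when each function is only known to lie in a given class. We relate it to an offline regression problem for a single function, in which underestimating the cost has weight $m$, essentially the sample size, and overestimating it has weight $T$. Let $\Gamma$ be the largest minimax risk of this problem over $m\le T/K$. For every class and every feedback model, we give a scheme with regret $O(K\Gamma\log(2K)\log^2(2T))$. Conversely, for every class with exact finite-valued feedback on a countable context set, $K\Gamma$ is the minimax regret up to logarithmic factors and an additive constant. Here the worst case includes the sets of admissible controls and the cost of a known fallback. The converse does not extend to arbitrary noise. Under Gaussian noise and for $K\ge2$, however, the scheme is optimal up to logarithms for the unit ball of every normalized kernel, and for monotone responses, where the rate is $K^{1/3}T^{2/3}$.**

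***Index Terms*—Online learning, contextual bandits, minimax regret, asymmetric regression, green networks.**

## I. Introduction

A heterogeneous cellular network saves energy by switching off small cells, and protects its quality of service (QoS) by coordinating interference. Ayala-Romero, Alcaraz, Zanella and Zorzi [1] model the joint decision as a contextual bandit whose context is the traffic load. Their algorithm, BRETS, learns two functions of the load for each control: a Gaussian process for energy and a threshold for QoS. Separate models per action are also common in other applications of contextual bandits [2].

The difficulty with this design is the number $K$ of controls. A control is a combination of several parameters, and the experiments of [1] already have $K=280$. That paper bounds the time needed to locate all thresholds on a finite traffic grid, and evaluates its regret by simulation. This leaves a basic question open. If we know how hard it is to estimate *one* response from data, what does it cost to learn $K$ responses while operating the network?

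The usual tools do not answer it. Reductions to square-loss regression lose polynomial factors, and two classes with the same square-loss rate can have different minimax regrets (Section VI). Optimism can be wasteful too: trying the cheapest control not yet known to fail can cause order $K^2$ QoS violations (Section IV-A).

The two kinds of estimation error play different roles. An underestimated cost is paid while the control is being tried. An overestimated cost may cause a good control to be abandoned, and is then paid until the horizon. We define a regression risk $\Gamma$ that weights the errors accordingly. Our contributions are as follows.

- **A reduction for every class (Theorem 1).** With i.i.d. states and any feedback model, offline estimators for a single response yield regret $\tilde O(K\Gamma)$. No assumption is made on the state distribution, and the scheme does not know it.
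- **A converse for every class with exact feedback (Theorem 2).** For finite-valued exact feedback and countably many contexts, $K\Gamma$ is also a lower bound, up to logarithms and an additive constant. The worst case ranges over admissible sets and fallback costs. In this setting, one offline quantity determines the minimax regret for all $T\ge K\ge1$.
- **Optimal rates under noise (Theorem 3).** For $K\ge2$ and Gaussian noise, the reduction is optimal up to logarithms for monotone responses and for every normalized kernel. This covers kernel energy responses combined with exactly observed QoS thresholds, the structure used in [1].

Section II reviews earlier work. Section III defines the problem and $\Gamma$. Section IV presents the scheme, Section V states the main theorems, and Section VI applies them. Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

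SquareCB [3] and FALCON [4] reduce contextual bandits to square-loss regression, and Qin and Zhang [5] extend the offline reduction to general action spaces. If each control has its own response from a finite class $\mathcal F$, these methods give regret $\tilde O(K\sqrt{T\log|\mathcal F|})$. Theorem 1 recovers this bound up to logarithms and improves it polynomially for many classes. Table I gives examples.

**TABLE I. Regret with one response per control, omitting logarithms**

| Response class | Square-loss reduction | Specialized bound | This paper |
|---|---|---|---|
| Any class, exact feedback | see (3) | | $K\Gamma$, with converse |
| Monotone, noisy | $K^{5/6}T^{2/3}$ | $T^{2/3}$ for $K=2$ [10] | $K^{1/3}T^{2/3}$, tight |
| Matérn-$\frac12$ on $[0,1]$, noisy | $K^{5/6}T^{2/3}$ | $K^{1/4}T^{3/4}$ [11] | $\min\{K^{1/4}T^{3/4},K^{1/2}T^{2/3}\}$, tight |

Other general bounds use the eluder dimension [6], disagreement coefficients and star numbers [7], or the decision-estimation coefficient [8]. Their upper bounds combine an exploration measure with the estimation complexity of the joint class. In our setting each of the two can grow with $K$. Hanneke *et al.* [9] study sharp sample complexity for realizable bandit classification, which is a different feedback model and objective. We know of no earlier characterization of regret for arbitrary per-control classes.

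Chatterjee and Sen [10] treat two monotone arms by elimination with confidence bands, for contexts with a density bounded away from zero. Valko *et al.* [11] bound kernel regret by an effective dimension. Hu *et al.* [12] require a constraint to hold at every stage, whereas we follow [1] and charge violations through the cost. With one control and a fallback, our problem contains stochastic apple tasting [13]. The one-sided star number in Section VI comes from [14], and also appears in self-directed apple tasting [15].

Several ingredients are borrowed. The loss is the quantile loss of Koenker and Bassett [16], applied here to the unknown mean. The scheme runs sequential halving [17] separately at each state. The converse uses leave-one-out prediction [18], and a pigeonhole argument over the number of revealed labels in the spirit of Haussler [19]. The lower bounds under noise use the argument of Auer *et al.* [20].

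## III. System Description and Problem Formulation

We write $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\log 2T$. All maps are assumed measurable.

### A. System Model

Let $\mathcal X$ be the set of traffic values and $\mathcal H$ a known class of *models*. A model $h$ specifies a cost function $f_h:\mathcal X\to[0,1]$ and, for each $x$, a distribution of feedback. Each control $u\in\{1,\dots,K\}$ has an unknown model $h_u\in\mathcal H$. No relation between these models is assumed.

The *state* is $z=(x,A,b)$. Here $x$ is the traffic, $A\subseteq\{1,\dots,K\}$ is the set of admissible controls, and $b\in[0,1]$ is the cost of a fallback control $0$, such as the default configuration. Put

$$f_u(z)=f_{h_u}(x),\qquad f_0(z)=b,\qquad f_*(z)=\min_{u\in A\cup\{0\}}f_u(z).$$

States $z_1,\dots,z_T$ are i.i.d. with law $\mu$, and the horizon $T\ge K$ is known. At stage $t$ the controller sees $z_t$ and selects $u_t\in A_t\cup\{0\}$. If $u_t\ne0$, it receives a fresh draw of the feedback of $h_{u_t}$ at $x_t$. The regret and the minimax regret are

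$$R=E\sum_{t=1}^T\big(f_{u_t}(z_t)-f_*(z_t)\big),\qquad R^*(K,T)=\sup_\mu\ \inf_{\text{controller}}\ \sup_{h_1,\dots,h_K}R .$$

Our lower bounds thus apply even when $\mu$ is known. Our scheme does not use $\mu$.

*Definition 1:* Feedback is *exact* if each model is a map $h:\mathcal X\to\mathcal Y$ into a common finite set, the feedback at $x$ is $h(x)$, and $f_h(x)=\rho(x,h(x))$ for a known function $\rho$.

For example, $h(x)$ may consist of a quantized energy reading and a QoS flag. No bound below depends on $|\mathcal Y|$.

### B. Asymmetric Regression

Let $n=\lfloor T/K\rfloor$. For $1\le m\le n$, an estimator receives $m-1$ i.i.d. traffic values from an unknown law $P$, each with feedback from one unknown model $h$. It returns a possibly randomized function $g:\mathcal X\to[0,1]$.

*Definition 2:* With $x\sim P$ an independent test value, let

$$\Gamma_m=\inf_g\sup_{P,h}E\Big[m\,\big(f_h(x)-g(x)\big)_+ +T\,\big(g(x)-f_h(x)\big)_+\Big],\qquad \Gamma=\max_{1\le m\le n}\Gamma_m. \tag{1}$$

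We use three elementary properties. Clipping a prediction to $[0,1]$ never increases the loss, and is done without mention.

*1) Leave-one-out rules.* A *pool* is a list $x_1,\dots,x_m$ of traffic values. A leave-one-out rule computes a prediction $g_i$ from the pool and the feedback at the positions other than $i$. Its loss is

$$\sum_{i=1}^mE\Big[(f_h(x_i)-g_i)_+ +\tfrac Tm\,(g_i-f_h(x_i))_+\Big]. \tag{2}$$

If (2) is at most $B$ for all pools and models, then $\Gamma_m\le B$. To see this, insert the test value into the sample at a uniformly random position. That position is independent of the resulting pool.

*2) Square loss.* Suppose an estimator $\hat f$ has mean squared error at most $\mathcal E_m$ for all $P$ and $h$. Take $g=\hat f-a$ with $a=\sqrt{T\mathcal E_m/(4m)}$. Since $(y-a)_+\le y^2/(4a)$,

$$\Gamma_m\le ma+m\sqrt{\mathcal E_m}+\frac{T\mathcal E_m}{4a}\le2\sqrt{mT\mathcal E_m}. \tag{3}$$

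*3) Several metrics.* Suppose the cost is a fixed convex combination of components, each with its own feedback. By convexity of the loss, $\Gamma$ is at most the same combination of the components' values. Energy and QoS can therefore be estimated separately, as in [1].

## IV. Proposed Scheme

### A. Why Optimism Is Not Enough

Order the controls by energy, and let each have an unknown QoS threshold. Consider the rule that selects the cheapest control not yet seen to fail at a lower load. Let the loads be uniform on $(0,1]$, and suppose that every control in fact fails at every load.

The rule then performs patience sorting, with one pile per control. Until it reaches control $K$, the number of controls tried equals the length of the longest increasing subsequence of the loads [21]. The probability that this length reaches $K$ within $t$ stages is at most $\binom tK/K!\le(e^2t/K^2)^K$. With probability at least $1/2$, the first $\lfloor K^2/15\rfloor$ stages therefore all violate QoS.

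The cause is that a control is tried only where all cheaper ones have been excluded. Our scheme instead shares each state among the remaining candidates.

### B. Batches

Fix an estimator for each $m\le n$. A *batch of order $i$* lasts $2^i-1$ stages, so a batch of order $0$ takes no time. It uses probabilities $p(u|z)$, fixed when it starts, with $\sum_{u=0}^Kp(u|z)\le1$. In state $z$ it selects $u$ with probability $p(u|z)$, which we call a *probe* of $u$. With the remaining probability it follows an incumbent policy and ignores the feedback.

Suppose control $u\ge1$ is probed $t_u$ times. Set $m_u=\min(t_u+1,n)$, and fit $g_u$ to the first $m_u-1$ of these probes. We write $g_u(z)=g_u(x)$ and $g_0(z)=b$.

### C. Algorithm Operation

Each epoch first estimates the cost $V(z)$ of the incumbent. It then runs $D=1+\lceil\log_2(K+1)\rceil$ rounds. Within a round, batches of doubling length screen out candidates that do not appear to beat $V$, which limits the cost of probing. Between rounds, the candidate set at each state is halved.

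**Algorithm 1: Screened Halving**

Set $\pi_0\equiv0$. For epochs $j=0,1,\dots$, do the following with incumbent $\pi_j$, stopping after $T$ stages.

1. *Calibration.* Run a batch of order $j$ with $p(u|z)=\mathbb I\{u=\pi_j(z)\}$. Set $V(z)=g_{\pi_j(z)}(z)$ and $S_1(z)=A\cup\{0\}$.
2. For rounds $\ell=1,\dots,D$:
   - Set $W(z)=S_\ell(z)$.
   - *Screening.* For $i=0,\dots,j$, run a batch of order $i$ with $p(u|z)=\mathbb I\{u\in W(z)\}/|S_\ell(z)|$. After each batch, give every $u\in W(z)$ the score $s_u(z)=\min\{g_u(z),V(z)\}$, and remove $u$ from $W(z)$ if $g_u(z)\ge V(z)$.
   - *Halving.* Let $S_{\ell+1}(z)$ consist of the $\lceil|S_\ell(z)|/2\rceil$ members of $S_\ell(z)$ with the lowest scores, breaking ties by index.
3. *Update.* The set $S_D(z)$ has one element. Let $\pi_{j+1}(z)$ be that element if it is still in $W(z)$, and $\pi_j(z)$ otherwise.

The sets and policies are evaluated from the stored fits, only at the states that occur. Each control is fitted $O(\log(2K)\log^2(2T))$ times.

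## V. Algorithm Analysis

### A. Regret Bound

Suppose that the estimators have risk at most $B$ in (1), for all $m\le n$, $P$ and $h$. Any $B>\Gamma$ is attainable. Put $\bar B=(K+1)B$. In the next two lemmas, expectations are over the run and an independent state $z\sim\mu$.

*Lemma 1:* After a batch of order $i$ with $2^i\le T$,

$$E\sum_up(u|z)(f_u-g_u)_+\le\frac{3\bar B}{2^i},\qquad E\sum_up(u|z)(g_u-f_u)_+\le\frac BT. \tag{4}$$

*Lemma 2:* If $2^j\le T$, the policy produced by epoch $j$ satisfies

$$E\big[f_{\pi_{j+1}}-f_*\big]\le\frac{8D\bar B}{2^j}+\frac{D(j+1)\bar B}{T}.$$

***Theorem 1:*** For every class $\mathcal H$, every state law $\mu$ and all $T\ge K\ge1$, Algorithm 1 has regret

$$R\le C\,KB\log(2K)\log^2(2T).$$

In particular, $R^*(K,T)\le C\,K\Gamma\log(2K)\log^2(2T)$.

*Proof:* See Appendix A for both lemmas and the theorem.

### B. Converse

A hard regression problem need not obviously give a hard bandit problem. The controller chooses its own observations, and it need not estimate any response well. Moreover, a cheap control that it overlooks causes no regret if another cheap control is at hand.

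We therefore need a fallback cost at which both trying and ignoring a control are expensive, together with a bound on how often a control beats the fallback. Fix $L\ge1$ and define

$$r(q)=\min\{Lq,1-q\},\qquad \psi(q)=\int_0^1r(y)\min\Big\{\frac qy,\frac{1-q}{1-y}\Big\}\frac{dy}{y(1-y)}.$$

For the distribution function $q(\cdot)$ of a random cost $F\in[0,1]$, put

$$\Phi(q)=\int_0^1r(q(\tau))\,d\tau,\qquad \Psi(q)=\int_0^1\psi(q(\tau))\,d\tau .$$

We have $E(F-g)_+=\int_g^1(1-q)$ and $E(g-F)_+=\int_0^gq$. Since $q$ is nondecreasing,

$$\Phi(q)=\min_gE\big[(F-g)_+ +L(g-F)_+\big]. \tag{5}$$

The next lemma provides a suitable fallback cost, unless new information reduces the potential $\Psi$ substantially.

*Lemma 3:* Let $Q$ be a random distribution function on $[0,1]$ with mean $q$, and let $M=1+\lceil\log_2L\rceil$. There are deterministic $b\in[0,1]$ and $w\in[1,L]$, with $wq(b)\le1$, such that

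$$E\min\Big\{\int_b^1(1-Q),\ w\int_0^bQ\Big\}\ \ge\ \frac{\Phi(q)}{8M}-\big(\Psi(q)-E\Psi(Q)\big). \tag{6}$$

*Proof:* See Appendix B.

***Theorem 2:*** Let $\mathcal X$ be countable and let $\mathcal H$ be any class with exact feedback. For all $T\ge K\ge1$,

$$\frac{c\,K\Gamma}{\log^4(2T)}-1\ \le\ R^*(K,T)\ \le\ C\,K\Gamma\log(2K)\log^2(2T).$$

*Proof:* See Appendix C.

The hard instances use admissible sets and fallback costs that vary with the state. We do not claim this lower bound for every class when all controls are always admissible.

### C. The Converse Fails for Some Noisy Classes

Take $K=1$, $m\ge2$, $T=m^3$ and $\mathcal X=\mathbb Z_{m^2}$. A model consists of $\theta\in\mathcal X$ and a key $k_x\in\mathcal X$ for each $x$. The cost is $\mathbb I\{x\ne\theta\}$. The feedback is $(\sigma,k_x+\sigma\theta)$, where $\sigma$ is a fresh fair bit.

Let $P$, $\theta$ and the keys be uniform. With probability at least $1/2$, the $m-1$ sampled values are distinct, and the data are then independent of $\theta$. Hence $\Gamma\ge\frac12\min\{m(1-m^{-2}),T/m^2\}\ge m/4$.

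A controller that knows $\mu$ can probe only the traffic value at which the control is most often admissible, until both values of $\sigma$ have appeared. It then knows $\theta$. In expectation it makes three probes and misses $\theta$ at most three times. Thus $R^*\le6$, although $\Gamma\ge T^{1/3}/4$.

## VI. Results for Specific Response Models

### A. Exact QoS Flags

Let each model be a region of $\mathcal X$ on which QoS is met. The cost is $0$ inside the region and $1$ outside, and the feedback is this cost. Let $v$ be the VC dimension of the class.

Call $x_1,\dots,x_k$ a *star* if some region contains none of these points and, for each $i$, some region contains $x_i$ and none of the others. Let $\mathfrak s$ be the supremum of the sizes of stars.

*Proposition 1:*

$$\tfrac1{2e}\min\{\mathfrak s,\lfloor\sqrt T\rfloor,n\}\le\Gamma\le\min\{\mathfrak s,2\sqrt{vT},n\}.$$

*Proof:* See Appendix D.

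Thresholds on a scalar load have $\mathfrak s=1$, so the regret is $\tilde O(K)$. Now suppose that two cells report separate rational loads, and the regions are $\{a_1x^{(1)}+a_2x^{(2)}\le1\}$ with $a_1,a_2\ge0$. Then $v\le3$. Tangents to the hyperbola $x^{(1)}x^{(2)}=1$ isolate its points, so $\mathfrak s=\infty$. Theorem 2 gives $1+R^*=\tilde\Theta(\min\{K\sqrt T,T\})$, which is nearly linear until $T\approx K^2$. The scalar-threshold premise of [1] thus saves a factor of about $K$ in worst-case learning time.

### B. Noisy Responses

Let the feedback be $f_h(x)+\xi$, with independent standard Gaussian noise $\xi$. The *monotone class* consists of all nondecreasing $f:[0,1]\to[0,1]$.

For a positive semidefinite kernel with $\kappa(x,x)=1$, the *kernel class* consists of all $f=(1+\varphi)/2$ with $\|\varphi\|_\kappa\le1$. Define

$$d_\lambda(n)=\sup\operatorname{tr}\big(G(G+\lambda I)^{-1}\big),$$

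where the supremum is over Gram matrices $G$ of $n$ points, with repetitions allowed. This is nondecreasing in $n$. It is nonincreasing in $\lambda$, and it is continuous because $\lambda d_\lambda(n)$ is nondecreasing. Hence the equation

$$N_*=d_{1+N_*/K}(n) \tag{7}$$

has a unique solution. Since $1/(1+\lambda)\le d_\lambda(n)\le n$, we have $1/3\le N_*\le n$.

***Theorem 3:*** Let $T\ge K\ge2$. Under Gaussian noise, both $R^*(K,T)$ and $K\Gamma$ are

- $\tilde\Theta(K^{1/3}T^{2/3})$ for the monotone class;
- $\tilde\Theta(\sqrt{KTN_*})$ for each kernel class, with constants independent of the kernel.

The lower bounds hold with all controls always admissible and $b\equiv1$.

*Proof:* See Appendix E.

As an example, take the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, and put $\alpha=d/(2\nu+d)$. In this example constants may depend on the kernel. The $j$th eigenvalue of any $n$-point Gram matrix is $O(nj^{-1/\alpha})$ [23]. The Gram matrix of a regular $j$-point grid has smallest eigenvalue $\Omega(j^{1-1/\alpha})$ [24, Ch. 12]. Summing the first bound, and repeating each grid point $\lfloor n/j\rfloor$ times in the second, gives $d_\lambda(n)\asymp(n/\lambda)^\alpha$ for $1\le\lambda\le2n$. Therefore

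$$N_*\asymp\min\{(T/K)^\alpha,\ T^{\alpha/(1+\alpha)}\}.$$

For $d=1$, $\nu=1/2$ and $T\ge K^3$, the regret is $\tilde\Theta(K^{1/2}T^{2/3})$. This class and the monotone class share the square-loss rate $m^{-2/3}$, yet their regrets differ by a factor $K^{1/6}$.

### C. Joint Energy and QoS

Let the load be scalar. Give each control an energy response $\mathcal C_u$ in a kernel class, observed in Gaussian noise, and a threshold $\theta_u$ whose QoS flag is observed exactly. Following the penalty formulation of [1], take the cost

$$f_u=\big(\mathcal C_u(x)+2\,\mathbb I\{x>\theta_u\}\big)/3.$$

Assume that the fallback meets QoS, so that $b\le1/3$.

Property 3 of Section III-B, Proposition 1 and Theorems 1 and 3 give regret $R=\tilde O(\sqrt{KTN_*})$ for every traffic distribution. For $K\ge2$ this is optimal up to logarithms, as is seen by placing all thresholds above the traffic range. At each stage, three times the regret bounds both the excess energy and the indicator of a violation. The expected totals of both are therefore at most $3R$.

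## VII. Conclusion

Learning one response per control reduces to estimating a single response under an asymmetric loss. With exact finite-valued feedback, the resulting bound $K\Gamma$ is the minimax regret of every class on a countable context set, up to logarithms and an additive constant. It remains tight under Gaussian noise for monotone and kernel classes.

Three questions remain open: what replaces $\Gamma$ under arbitrary noise, whether Theorem 2 holds with fixed admissible sets, and which logarithmic factors are necessary.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

*Lemma 1.* Condition on the history before the batch. Control $0$ contributes nothing, and neither does a control with $\bar p_u:=E\,p(u|z)=0$.

For any other $u$, let $P_u$ be the traffic marginal of $p(u|z)\mu(dz)/\bar p_u$. Given $t_u$, the probes of $u$ form an i.i.d. sample from $P_u$ with feedback from $h_u$. The contributions of $u$ to the two sums in (4) are thus at most $\bar p_uB\,E[1/m_u]$ and $\bar p_uB/T$. Since $\sum_u\bar p_u\le1$, the second inequality follows.

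The count $t_u$ is binomial with parameters $2^i-1$ and $\bar p_u$, so $\bar p_uE[1/(t_u+1)]\le2^{-i}$. Also, $1/m_u\le1/(t_u+1)+1/n$ and $1/n\le2K/T\le2K2^{-i}$. The first sum is therefore at most $3KB2^{-i}$. ∎

*Lemma 2.* Applying Lemma 1 to the calibration batch gives

$$E|V-f_{\pi_j}|\le4\bar B2^{-j}. \tag{8}$$

Put $\tilde f_u=\min\{f_u,V\}$. Using the scores and the set $W$ at the end of round $\ell$, define

$$O_\ell=\sum_{u\in S_\ell}(s_u-\tilde f_u)_+,\qquad U_\ell=\frac1{|S_\ell|}\sum_{u\in W}(f_u-s_u)_+ .$$

The final score of $u$ comes from a batch in which $p(u|z)\ge1/(K+1)$. For the fit from that batch, $(s_u-\tilde f_u)_+\le(g_u-f_u)_+$. Summing (4) over the $j+1$ batches gives $EO_\ell\le(j+1)\bar B/T$.

If $u\in W$, then $s_u$ equals the fit from the batch of order $j$. Hence $EU_\ell\le3\bar B2^{-j}$. If $u\notin W$, then $s_u=V\ge\tilde f_u$. It follows that

$$\sum_{u\in S_\ell}(\tilde f_u-s_u)_+\le|S_\ell|\,U_\ell .$$

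We claim that

$$\min_{S_{\ell+1}}\tilde f_u\le\min_{S_\ell}\tilde f_u+O_\ell+2U_\ell. \tag{9}$$

Let $u'$ attain the minimum over $S_\ell$. If $u'$ is retained, (9) is immediate. Otherwise every retained $u$ has $s_u\le s_{u'}\le\tilde f_{u'}+O_\ell$. Average $\tilde f_u\le s_u+(\tilde f_u-s_u)_+$ over the retained controls, of which there are at least $|S_\ell|/2$. This proves (9).

Let $u$ be the element of $S_D$. If $u\in W$, then $f_{\pi_{j+1}}\le s_u+U_D$. Otherwise $s_u=V$, and $f_{\pi_{j+1}}\le s_u+|V-f_{\pi_j}|$. In both cases $s_u\le\tilde f_u+O_D$. Iterating (9) and using $\min_{S_1}\tilde f_u\le f_*$ gives

$$f_{\pi_{j+1}}-f_*\le|V-f_{\pi_j}|+\sum_{\ell=1}^D(O_\ell+2U_\ell).$$

Take expectations, and use $6D+4\le8D$, which holds since $D\ge2$. ∎

*Theorem 1.* The schedule is deterministic, and epoch $0$ takes no time. If a fit from a batch of order $i$ is used within the horizon, then $2^i-1<T$. The lemmas therefore apply to every fit and policy that is used. In particular, only epochs $j\le j_{\max}:=1+\lfloor\log_2T\rfloor$ occur.

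Consider epoch $j\ge1$. A calibration stage costs $f_{\pi_j}$. A screening stage costs at most

$$f_{\pi_j}+|V-f_{\pi_j}|+\sum_u\mathbb I\{u\text{ is probed}\}(f_u-V)_+ .$$

A control probed in a batch of order $i\ge1$ survived the preceding batch, in which it had the same probing probability at this state. The fit from that batch satisfies $g_u<V$, so $(f_u-V)_+\le(f_u-g_u)_+$. By (4), the last term has expectation at most $3\bar B2^{1-i}$ per stage, and hence at most $6\bar B$ per batch.

Let $T_j$ be the number of stages of epoch $j$ within the horizon, so that $T_j\le3D2^j$. By Lemma 2 and (8), the regret of the epoch is at most

$$T_j\Big(\frac{(16D+4)\bar B}{2^j}+\frac{Dj\bar B}T\Big)+6Dj\bar B\ \le\ 54D^2\bar B+7Dj\bar B .$$

Summing over epochs gives $R\le(54D^2j_{\max}+7Dj_{\max}^2)\bar B$. Since $K\le T$, this is the stated bound. ∎

## Appendix B: Proof of Lemma 3

*Step 1: Properties of $\psi$.* The function $r$ is concave and vanishes at $0$ and $1$. Hence

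$$r(y)\min\Big\{\frac qy,\frac{1-q}{1-y}\Big\}\le\min\{r(q),r(y)\}.$$

Write $\frac1{y(1-y)}=\frac1y+\frac1{1-y}$. Use $r(y)\le Ly$ in the first term and $r(y)\le1-y$ in the second. Integration gives

$$\psi(q)\le2r(q)\ln\big(eL/r(q)\big). \tag{10}$$

So $\psi$ is continuous on $[0,1]$ and vanishes at the endpoints. Differentiating twice gives $-\psi''(y)=r(y)/(y^2(1-y)^2)$ on $(0,1)$.

For numbers $q\in(0,1)$ and $Q\in[0,1]$, let

$$a=\min\{Q/q,\ (1-Q)/(1-q)\}\in[0,1].$$

By concavity of $r$, we have $-\psi''(y)\ge r(q)/q^2$ for $y\le q$, and $-\psi''(y)\ge r(q)/(1-q)^2$ for $y\ge q$. Taylor's formula gives

$$\psi(q)+\psi'(q)(Q-q)-\psi(Q)\ge\tfrac12r(q)(1-a)^2.$$

If $Q$ is random with mean $q$, then

$$\psi(q)-E\psi(Q)\ge\tfrac12r(q)\,E(1-a)^2. \tag{11}$$

For $q\in\{0,1\}$ we have $Q=q$ almost surely, and we set $a=1$. Taking $Q$ Bernoulli in (11) also shows that

$$\psi(q)\ge r(q)/2. \tag{12}$$

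*Step 2: Choice of $b$.* If $\Phi(q)=0$, the right side of (6) is nonpositive, and we take $b=0$ and $w=1$. Otherwise, divide $[0,1]$ into the $M$ possibly empty intervals

$$\{\tau:q(\tau)\le1/L\},\qquad\{\tau:2^{k-1}/L<q(\tau)\le2^k/L\},\quad1\le k<M.$$

One of them, $I$, satisfies $2S:=\int_Ir(q)\ge\Phi(q)/M$. Choose $b$ in its interior so that the left part $I_-$ and the right part $I_+$ each contribute $S$. Put $w=\min\{L,1/q(b)\}$.

On $I$ we have $wq(\tau)\ge r(q(\tau))/2$. In the first interval this holds because $w=L$. In the others it holds because $wq(\tau)\ge1/2$. Also, $1-q\ge r(q)$ everywhere.

Define $a(\tau)$ from $q(\tau)$ and $Q(\tau)$ as above, so that $Q\ge aq$ and $1-Q\ge a(1-q)$. The minimum in (6) is then at least

$$\frac12\min\Big\{\int_{I_+}a\,r(q),\int_{I_-}a\,r(q)\Big\}\ge\frac S2-\frac12\int_I(1-a)\,r(q)\ge\frac S4-\frac12\int_I(1-a)^2r(q).$$

The last step uses $1-a\le\frac14+(1-a)^2$. Take expectations and apply (11). ∎

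## Appendix C: Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we may assume $K\Gamma\ge1$. Choose $m\le n$ with $\Gamma_m=\Gamma$, and set

$$L=T/m\ge K,\qquad\gamma=\Gamma/(2m)\ge1/(2T).$$

*Step 1: A hard prior.* By property 1 of Section III-B, there is a pool $x_1,\dots,x_m$ on which every leave-one-out rule has worst-case loss (2) at least $\Gamma/2$.

The class has finitely many restrictions to this pool. The deterministic rules form a compact cube, on which the loss is convex and continuous. The minimax theorem therefore gives a finitely supported prior on $\mathcal H$ under which every rule has expected loss at least $\Gamma/2$.

Draw $h$ from this prior. Let $Q^{(i)}$ be the distribution function of $f_h(x_i)$ given the feedback at all other positions. By (5),

$$\frac1m\sum_{i=1}^mE\,\Phi(Q^{(i)})\ge\gamma. \tag{13}$$

*Step 2: A block that reveals little.* Let $M$ be as in Lemma 3, and define

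$$\Lambda=2\ln(2eT^2),\qquad J=\lceil16M\Lambda\ln(4T\Lambda)\rceil,\qquad N=\lceil m/J\rceil .$$

Order the positions uniformly at random, independently of $h$, and call the last one the test position. From the start of the ordering, form $J$ blocks of $N-1$ positions each. They exclude the test position, since $J(N-1)\le m-1$. Empty blocks are allowed.

For $0\le j\le J$, consider the distribution function of the cost at the test position, given the ordering and the feedback on the first $j$ blocks. Let $\Phi_j$ and $\Psi_j$ be the expected values of $\Phi$ and $\Psi$ at this distribution function.

Concavity of $r$ and (13) give $\gamma\le\Phi_j\le1$. By (10), (12) and Jensen's inequality,

$$\frac1{4T}\le\Psi_j\le2\Phi_j\ln\frac{eL}{\Phi_j}\le\Lambda\Phi_j\le\Lambda .$$

If $\Psi_{j+1}<(1-\frac1{16M\Lambda})\Psi_j$ held for every $j<J$, we would get $\Psi_J<1/(4T)$. Hence some $j<J$ satisfies

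$$\Psi_j-\Psi_{j+1}\le\frac{\Psi_j}{16M\Lambda}\le\frac{\Phi_j}{16M}. \tag{14}$$

Fix this $j$. Let $\mathcal I$ be the unordered set formed by block $j+1$ and the test position, so $|\mathcal I|=N$. Let $\mathcal D$ record $\mathcal I$, the first $j$ blocks and their feedback. Given $\mathcal D$, the model $h$ has a posterior law $\Pi$, and the test position is uniform on $\mathcal I$ and independent of $h$.

For $i\in\mathcal I$, let $q_i$ be the distribution function of $f_h(x_i)$ under $\Pi$. Let $Q_i$ be its distribution function given also the feedback on $\mathcal I\setminus\{i\}$. Lemma 3 provides numbers $b_i,w_i$. Let $Z_i$ be the corresponding left side of (6). Averaging over $\mathcal D$ and using (14),

$$E\Big[\frac1N\sum_{i\in\mathcal I}Z_i\Big]\ge\frac{\Phi_j}{8M}-(\Psi_j-\Psi_{j+1})\ge\frac\gamma{16M}. \tag{15}$$

*Step 3: The bandit instance.* Fix $\mathcal D$, and draw $h_1,\dots,h_K$ independently from $\Pi$. For $i\in\mathcal I$, let $k_i=\min\{K,\lfloor w_i\rfloor\}$. Partition the controls into $\lceil K/k_i\rceil$ groups of size at most $k_i$.

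To generate a state, choose an index $i\in\mathcal I$ uniformly, choose one of its groups $A$ uniformly, and output $(x_i,A,b_i)$. This defines $\mu$. Fix any controller, and write $F_{ui}=f_{h_u}(x_i)$.

Let $n_{ui}$ count the stages with index $i$ at which $u$ is admissible. It is binomial, with mean $\bar n\ge L/\lceil K/k_i\rceil$. If $k_i=K$, then $\bar n\ge L\ge w_i$. Otherwise $\bar n\ge Lk_i/(2K)\ge w_i/4$. The Paley–Zygmund inequality gives

$$\Pr(n_{ui}\ge w_i/8)\ge\frac{\bar n}{4(1+\bar n)}\ge\frac1{20}. \tag{16}$$

Let $\mathcal E_{ui}$ be the event that every other control $u'$ in the group of $u$ has $F_{u'i}\ge b_i$. Since $q_i(b_i)\le1/w_i\le1/k_i$,

$$\Pr(\mathcal E_{ui})\ge(1-1/k_i)^{k_i-1}\ge1/e, \tag{17}$$

with the convention $0^0=1$.

*Step 4: Its regret.* At a stage with index $i$ and group $A$, the regret is at least

$$\sum_{u\in A}\Big[\mathbb I\{u_t=u\}(F_{ui}-b_i)_+ +\mathbb I\{u_t\ne u\}\,\mathbb I_{\mathcal E_{ui}}(b_i-F_{ui})_+\Big].$$

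Indeed, the second term is positive for at most one $u$. If there is such a $u$, then it is optimal, the selected control costs at least $b_i$, and the sum equals the regret. If there is none, the bound follows from $f_*\le b_i$.

Let $Y_{ui}$ indicate that $u$ is selected at least once at index $i$. Summing over stages, the total regret is at least

$$\sum_{u=1}^K\sum_{i\in\mathcal I}\mathbb I_{\mathcal E_{ui}}\Big[Y_{ui}(F_{ui}-b_i)_+ +(1-Y_{ui})\,n_{ui}\,(b_i-F_{ui})_+\Big]. \tag{18}$$

Fix $u$ and $i$. Condition on all states and indices, the controller's randomness, the other $K-1$ models, and the values of $h_u$ at the positions in $\mathcal I\setminus\{i\}$. This information determines the run up to and including the first decision to select $u$ at index $i$. It therefore determines $Y_{ui}$, as well as $n_{ui}$ and $\mathcal E_{ui}$.

The conditional distribution function of $F_{ui}$ is a copy $Q_{ui}$ of $Q_i$ that depends only on $h_u$. So the $(u,i)$ term of (18) has conditional expectation at least

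$$\mathbb I_{\mathcal E_{ui}}\min\Big\{\int_{b_i}^1(1-Q_{ui}),\ n_{ui}\int_0^{b_i}Q_{ui}\Big\}.$$

The three objects $\mathcal E_{ui}$, $n_{ui}$ and $Q_{ui}$ are independent. By (16) and (17), the expectation of this expression is at least $Z_i/(160e)$.

Thus $R^*\ge\frac K{160e}\sum_iZ_i$ for every value of $\mathcal D$. By (15) and $N\ge m/J$,

$$R^*\ge\frac{KN\gamma}{2560\,eM}\ge\frac{K\Gamma}{5120\,eJM}.$$

Finally, $JM\le C\log^4(2T)$. ∎

## Appendix D: Proof of Proposition 1

The estimator $g\equiv0$ gives $\Gamma\le n$. The one-inclusion predictor errs with probability at most $v/m$ after $m-1$ examples [18], so (3) gives $\Gamma\le2\sqrt{vT}$.

For the remaining upper bound, predict $g_i=0$ if some region consistent with the other positions contains $x_i$, and $g_i=1$ otherwise. This rule never overestimates. Each point where it errs lies outside the true region. It also lies inside a region that agrees with the true one at all other positions. These points form a star, so (2) is at most $\mathfrak s$.

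For the lower bound, let $m=\min\{\mathfrak s,\lfloor\sqrt T\rfloor,n\}$, and assume $m\ge1$. Let $P$ be uniform on a star of size $m$. Give prior mass $1/2$ to a region containing none of its points, and mass $1/(2m)$ to a region isolating each point.

The test value is absent from the sample with probability $(1-1/m)^{m-1}\ge1/e$. In that case, the first region and the region isolating the test value produce the same data. Together they contribute loss $\frac m2(1-g)+\frac T{2m}g\ge\frac m2$. ∎

## Appendix E: Proof of Theorem 3

By Theorem 1, it suffices to bound $\Gamma$ from above and $R^*$ from below. Let $\beta=\sqrt{2\ln2T}$. A centered Gaussian $\zeta$ with variance at most $\sigma^2$ satisfies

$$E|\zeta|\le\sigma,\qquad E(\zeta-\sigma\beta)_+\le\sigma/T. \tag{19}$$

*Step 1: Upper bound for the monotone class.* Sort the pool, breaking ties by position, and let $k=\lceil m^{2/3}\rceil$. For $i\le k$, put $g_i=0$. For $i>k$, let $g_i$ be the average of the $k$ preceding observations, minus $\beta/\sqrt k$.

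The mean of that average lies between $f(x_{i-k})$ and $f(x_i)$, and $\sum_{i>k}(f(x_i)-f(x_{i-k}))\le k$. By (19), the loss (2) is at most $2k+m(\beta+2)/\sqrt k$. Hence $\Gamma\le C\beta(T/K)^{2/3}$.

*Step 2: Upper bound for a kernel class.* Let $\lambda=1+N_*/K$. For a pool with Gram matrix $G$, let $H=G(G+\lambda I)^{-1}$, so that $\operatorname{tr}H\le N_*$. Put $g_i=0$ at the positions with $H_{ii}>1/2$, of which there are at most $2N_*$. At the other positions, form the leave-one-out ridge estimate from the observations $y_j$:

$$\hat f_i=\frac12+\frac1{1-H_{ii}}\sum_{j\ne i}H_{ij}\Big(y_j-\frac12\Big).$$

The vector of values of $\varphi$ is $G^{1/2}\omega$ for some $\omega$ with $\|\omega\|\le1$. Put $\eta=(I-H)G^{1/2}\omega$. The matrix $(I-H)^2G$ is bounded above by both $(\lambda/4)I$ and $\lambda H$. Therefore

$$\|\eta\|^2\le\lambda/4,\qquad\eta_i^2\le\lambda H_{ii}.$$

The bias of $\hat f_i$ is $-\eta_i/(2(1-H_{ii}))$, whose magnitude is at most $|\eta_i|$. Since $H^2\preceq H$, its standard deviation is at most $\sigma_i=2\sqrt{H_{ii}}$. Moreover, $\sum_i\sigma_i\le2\sqrt{mN_*}$.

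Put $g_i=\hat f_i-\beta\sigma_i-a_i$, with $a_i\ge0$. By (19), the loss (2) is at most

$$2N_*+2(\beta+2)\sqrt{mN_*}+\sum_i\Big[|\eta_i|+a_i+\tfrac Tm(|\eta_i|-a_i)_+\Big].$$

If $N_*\le K$, take $a_i=\sqrt{2H_{ii}}\ge|\eta_i|$. The last sum is then at most $2\sqrt{2mN_*}$.

If $N_*>K$, take $a_i=\sqrt{T\lambda}/m$, and use $(|\eta_i|-a_i)_+\le\eta_i^2/(4a_i)$. The last sum is then at most $2\sqrt{T\lambda}\le2\sqrt{2TN_*/K}$.

Since $m$ and $N_*$ are at most $T/K$, both cases give $\Gamma\le C\beta\sqrt{TN_*/K}$.

*Step 3: A common lower bound.* Let $1\le N\le n$ be an integer and $\varepsilon=\frac14\sqrt{KN/T}$. Suppose there are distinct points $x_1,\dots,x_N$ and numbers $c_i\in[0,1]$ with the following property. For every index set $S$ with $|S|\le\lceil2N/K\rceil$, some model has

$$f(x_i)=c_i-\varepsilon\,\mathbb I\{i\in S\}\quad\text{for all }i. \tag{20}$$

We claim that $R^*\ge\sqrt{KNT}/16$.

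Let the traffic be uniform on these points, with all controls admissible and $b=1$. Divide the points into at most $\lceil2N/K\rceil$ blocks of size at most $\lceil K/2\rceil$. Independently in each block, assign distinct winning controls to the points, uniformly at random. Each control wins at most once per block. By (20), we can choose models so that the winner at $x_i$ costs $c_i-\varepsilon$ and the other $K-1$ controls cost $c_i$.

Fix $i$. Condition on the winners at the other points and on the traffic sequence, which visits $x_i$ some number $t$ of times. The winner at $x_i$ is uniform among $K'\ge\max\{2,K/2\}$ candidates.

Let $t_u$ count the selections of $u$ at $x_i$. Let $E_u$ refer to the law of the run when $u$ wins there, and $E_0$ to the law when no control does. The relative entropy of the latter law with respect to the former is $\varepsilon^2E_0t_u/2$. Pinsker's inequality gives

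$$E_ut_u\le E_0t_u+\tfrac12t\varepsilon\sqrt{E_0t_u}.$$

Averaging over the candidates, the winner is selected at most $t/2+\varepsilon t^{3/2}/\sqrt{2K}$ times in expectation. Every other selection has regret at least $\varepsilon$.

Now $Et=T/N\ge1$, and $Et^{3/2}\le\sqrt{Et\,Et^2}\le\sqrt2\,(T/N)^{3/2}$. Summing over $i$ gives

$$R^*\ge\varepsilon T\Big(\frac12-\varepsilon\sqrt{\frac T{KN}}\Big)=\frac{\varepsilon T}4,$$

as claimed.

*Step 4: Lower bound for the monotone class.* Take $N=\lfloor(T/K)^{1/3}\rfloor$ and $x_i=c_i=i/N$. Then $\varepsilon\le1/(4N)$, so the values in (20) are increasing and lie in $[0,1]$. Step 3 gives $R^*\ge cK^{1/3}T^{2/3}$.

*Step 5: Lower bound for a kernel class.* We use restricted invertibility in the form proved by Spielman and Srivastava [22]. It implies that an $n\times n$ matrix $H$ with $0\preceq H\preceq I$ has a principal submatrix of order $\lfloor\operatorname{tr}H/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}H/(4n)$.

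Suppose $N_*\ge8$. With $\lambda$ and $H$ as in Step 2, choose $n$ points with $\operatorname{tr}H\ge N_*/2$. Since $G\succeq\lambda H$, there are $N=\lfloor N_*/8\rfloor$ points whose Gram matrix $G'$ has smallest eigenvalue at least $\lambda N_*/(8n)$. If $N_*<8$, take $N=1$ and any point, so that $G'=(1)$.

In both cases $N\ge N_*/16$ and

$$\lambda_{\min}(G')\ge\Big(1+\frac NK\Big)\frac{KN}{2T}.$$

In particular, the points are distinct.

Let $|S|\le\lceil2N/K\rceil\le2(1+N/K)$. The minimum-norm function $\varphi$ with values $-2\varepsilon\,\mathbb I\{i\in S\}$ satisfies

$$\|\varphi\|_\kappa^2\le\frac{4\varepsilon^2|S|}{\lambda_{\min}(G')}\le\frac{16\varepsilon^2T}{KN}=1 .$$

Thus (20) holds with $c_i=1/2$, and Step 3 gives $R^*\ge\sqrt{KTN_*}/64$. ∎

## References

[1] J. A. Ayala-Romero, J. J. Alcaraz, A. Zanella, and M. Zorzi, "Online learning for energy saving and interference coordination in HetNets," *IEEE J. Sel. Areas Commun.*, 2019, doi:10.1109/JSAC.2019.2904362.

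[2] L. Li, W. Chu, J. Langford, and R. E. Schapire, "A contextual-bandit approach to personalized news article recommendation," in *Proc. WWW*, 2010.

[3] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[4] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, vol. 47, 2022.

[5] H. Qin and C. Zhang, "Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits," arXiv:2602.09456, 2026.

[6] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NIPS*, 2013.

[7] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, "Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective," arXiv:2010.03104, 2020.

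[8] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[9] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, "PAC learning with bandit feedback: Sharp sample complexity in the realizable setting," arXiv:2605.25678, 2026.

[10] S. Chatterjee and S. Sen, "Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands," arXiv:2110.10245, 2021.

[11] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini, "Finite-time analysis of kernelised contextual bandits," in *Proc. UAI*, 2013.

[12] H. Hu, D. Simchi-Levi, and N. Azizan, "Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression," arXiv:2505.07101, 2025.

[13] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Inf. Comput.*, vol. 161, 2000.

[14] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

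[15] T. Devale, R. Phillips, and A. Ramaswami, "Self-directed apple tasting," arXiv:2611.06677, 2026.

[16] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, 1978.

[17] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[18] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[21] D. Aldous and P. Diaconis, "Longest increasing subsequences: From patience sorting to the Baik–Deift–Johansson theorem," *Bull. Amer. Math. Soc.*, vol. 36, 1999.

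[22] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, 2012.

[23] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, 1967.

[24] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.
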